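\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title[Dynamically Consistent Dimension Reduction]{Dynamically Consistent Dimension Reduction Matches Every Stable Reduction of the State}
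\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider semilinear stochastic evolution equations with Lipschitz coefficients and an arbitrary strongly continuous semigroup. Suppose the solution can be compressed to $d$ numbers with a given mean squared error, by functional principal components or by any Lipschitz encoder and decoder. We prove that the same error is attained, up to a constant factor, by an equation with unchanged generator and drift and on average $O(d)$ Brownian drivers. For additive noise the drivers are fixed and can be estimated from truncated realized covariations. For stationary linear equations with a contraction semigroup, $m\geq d$ drivers lose at most the factor $(m+1)/(m+1-d)$ against $d$ principal components, which is sharp for $m=d$.
\end{abstract}

\maketitle

\section{Introduction}

We compare two ways of reducing the dimension of a stochastic evolution equation
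\begin{equation}\label{eq:see}
df_t=\cA f_t\,dt+dX_t,\qquad dX_t=\alpha(t,f_t)\,dt+\sigma(t,f_t)\,dW_t+dX^J_t,\qquad t\in[0,T].
\end{equation}
The state space is a separable Hilbert space $H$, the operator $\cA$ generates a strongly continuous semigroup $\cS$, the process $W$ is a cylindrical Wiener process and $X^J$ collects the jumps.

The first way acts on the state. It replaces $f_t$ by a curve described by $d$ numbers, as in functional principal component analysis (FPCA), parametric curve fitting or autoencoding. The result usually no longer follows the dynamics prescribed by $\cA$. In term structure models this is the consistency problem of \cite{BC,Fil}.

The second way, advocated by Schroers \cite{Sch}, acts on the driver. It replaces the noise by a low-dimensional one and solves the equation again, so the dynamics are preserved. For linear equations, \cite{Sch} bounds the error by the neglected eigenvalues of the noise covariance and gives an example in which the method is far better than FPCA. That article also observes that a high-dimensional driver can produce a solution which looks low-dimensional. This leaves open whether dynamic consistency can be very expensive. If $d$ numbers describe the solution well, how many drivers are needed to describe it equally well?

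We show that $O(d)$ drivers suffice. Let $\cE_{d,L}$ be the smallest integrated mean squared error of a map $H\to\mathbb R^d\to H$ whose two Lipschitz constants have product at most $L$. Our main result, Theorem \ref{T:main}, constructs a volatility $\sigma^\mu$ for which the corresponding solution $f^\mu$ of \eqref{eq:see} satisfies
$$
\frac1T\,\EE\int_0^T\rank\sigma^\mu(t,f^\mu_t)\,dt\leq CL^2d,
\qquad
\EE\int_0^T\|f_t-f^\mu_t\|^2dt\leq CL^2\,\cE_{d,L}.
$$
The constant $C$ depends only on $T$, on $\sup_{t\leq T}\|\cS(t)\|_{\op}$ and on the Lipschitz constants of $\alpha$ and $\sigma$. There is no additive error term and no logarithmic factor. No smoothing, spectral gap, nondegeneracy or stationarity is assumed, so transport and wave equations are covered along with parabolic ones. Two further conclusions concern additive noise.
\begin{itemize}
\item[(i)] The drivers can be taken as the principal components of the quadratic variation in the inner product $\int_0^T\langle\cS(u)h,\cS(u)g\rangle du$. They can therefore be estimated from one path by the jump-robust estimator of \cite{Sch}. With the inner product of $H$, which is used in \cite{Sch}, no comparison with FPCA is possible.
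\item[(ii)] For contraction semigroups, $(1+\eta)d$ drivers match $d$ principal components up to a constant, for every fixed $\eta>0$. In the stationary linear case, the worst possible loss with exactly $d$ drivers is the factor $d+1$.
\end{itemize}

The closest earlier results come from linear systems theory. The inner product in (i) is given by the observability Gramian \cite{Moore}, whose leading eigenvectors are the stochastic optimals of \cite{FI}. Singular value bounds such as \cite{Penzl,BT} concern the opposite implication: under spectral conditions on $\cA$, few drivers imply few principal components. Our bound for stationary linear equations is close in spirit to the Adamyan--Arov--Krein theorem \cite{AAK,TV}. That theory relies on linearity and contractivity, and Theorem \ref{T:main} needs neither.

Among works on nonlinear and financial models, \cite{BK} gives consistent finite-dimensional approximations of forward curves with rates under smoothness assumptions, \cite{AK} studies finite-rank truncation of the noise in hedging, and \cite{ZLM} reduces the noise of stochastic differential equations by a sensitivity criterion. We know of no earlier bound for the error of a noise reduction in terms of the best nonlinear reduction of the state. Our class of competitors is the mean-square version of the one behind the stable manifold widths of \cite{CDPW}.

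The main task is to bound $\cE_{d,L}$ from below. As in the van Trees inequality \cite{GL}, we pair the reconstruction error with a stochastic integral and integrate by parts. The difficulty is that shocks may decay on arbitrarily many time scales. We handle all scales at once by expanding a log-determinant in two orders. Adding the shocks from newest to oldest gives a lower bound through the semigroup property. Adding them from oldest to newest gives an adapted integrand.

Section \ref{S:setting} describes the equations and the two kinds of reduction. Section \ref{S:theory} states the comparison theorems and gives examples that delimit them. Section \ref{S:appl} applies them to high-frequency data and to lower bounds for nonlinear compression. All proofs are in the appendix.

\section{Stochastic Evolution Equations and Their Reductions}\label{S:setting}

Throughout, $H$ and $U$ are real separable Hilbert spaces, and $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms. Eigenvalues of positive compact operators are listed in decreasing order, and $\preceq$ is the order of quadratic forms. The cylindrical Wiener process $W$ on $U$ is independent of $\mathcal F_0$, and $(\mathcal F_t)$ is the augmented filtration generated by $\mathcal F_0$ and $W$.

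\subsection{Mild Solutions}
We write \eqref{eq:see} in the mild form
\begin{equation}\label{eq:mild}
f_t=\xi_t+\int_0^t\cS(t-s)\alpha(s,f_s)\,ds+\int_0^t\cS(t-s)\sigma(s,f_s)\,dW_s,
\end{equation}
where $\xi_t=\cS(t)f_0+\int_0^t\cS(t-s)\,dX^J_s$. A solution is a predictable element of $L^2(\Omega\times[0,T];H)$ that satisfies \eqref{eq:mild} almost everywhere.

\begin{assumption}\label{A}
The process $\xi$ and the maps $\alpha:[0,T]\times H\to H$ and $\sigma:[0,T]\times H\to L_{\HS}(U,H)$ are jointly measurable and depend on $\omega$ only through $\mathcal F_0$. The maps $\alpha(t,\cdot)$ and $\sigma(t,\cdot)$ are $K$-Lipschitz for a constant $K$. The function
$$t\mapsto\|\xi_t\|+\|\alpha(t,0)\|+\|\sigma(t,0)\|_{\HS}$$
is almost surely bounded and belongs to $L^2(\Omega\times[0,T])$.
\end{assumption}

This assumption is in force throughout, and it yields a unique solution by Picard iteration. It allows jumps and stochastic volatility factors that are independent of $W$, because these can be adjoined to $\mathcal F_0$. We put
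$$M:=\sup_{t\leq T}\|\cS(t)\|_{\op},\qquad \Lambda:=3M^2K^2(T+M^2).$$
The letter $C$ denotes constants that depend only on $M$, $K$ and $T$.

\subsection{Reductions of the State}
Let $d\in\mathbb N$ and $L\geq1$. A \emph{$(d,L)$-reduction} is a family $\Psi_t=\psi_t\circ\varphi_t$ with a $1$-Lipschitz encoder $\varphi_t:H\to\mathbb R^d$ and an $L$-Lipschitz decoder $\psi_t:\mathbb R^d\to H$. Both may depend measurably on $t$ and on $\mathcal F_0$. We define
$$\cE_{d,L}:=\inf_\Psi\ \EE\int_0^T\|f_t-\Psi_t(f_t)\|^2dt.$$
Orthogonal projections onto affine subspaces are $(d,1)$-reductions. Hence $\cE_{d,L}$ is at most the error of FPCA,
$$\varepsilon_d:=\min_{\dim V\leq d}\ \EE\int_0^T\dist(f_t-\EE f_t,V)^2dt.$$
Some bound on $L$ is needed for a meaningful benchmark, since otherwise one real number can index an arbitrarily large set of curves.

\subsection{Reductions of the Driver}
The effect of a shock during a period of length $\tau$ is measured by the injective positive operator
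$$\cG_\tau:=\int_0^\tau\cS(u)^*\cS(u)\,du.$$
Given $L$, we fix the window
\begin{equation}\label{eq:delta}
\delta:=\min\{T,\ (64M^2L)^{-2}\Lambda^{-1}\},\qquad \delta_s:=\min\{\delta,T-s\},
\end{equation}
so that $T/\delta\leq CL^2$. Set $\Gamma(s,x):=\sigma(s,x)^*\cG_{\delta_s}\sigma(s,x)$. For $\mu>0$ define
\begin{equation}\label{eq:sigmamu}
\sigma^\mu(s,x):=\sigma(s,x)\,\chi_\mu\big(\Gamma(s,x)\big),\qquad
\chi_\mu(\gamma):=\big(1-\sqrt{\mu/\gamma}\big)_+,
\end{equation}
with $\chi_\mu(0)=0$, and let $\sigma^0:=\sigma$. The rank of $\sigma^\mu(s,x)$, which is the number of Brownian drivers acting at time $s$ in state $x$, equals the number of eigenvalues of $\Gamma(s,x)$ above $\mu$. The reduced model is the closed equation
\begin{equation}\label{eq:reduced}
f^\mu_t=\xi_t+\int_0^t\cS(t-s)\alpha(s,f^\mu_s)\,ds+\int_0^t\cS(t-s)\sigma^\mu(s,f^\mu_s)\,dW_s.
\end{equation}
It has the same generator, drift function, initial value and jumps as \eqref{eq:mild}.

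\section{Approximation Theory}\label{S:theory}

\subsection{State-Dependent Volatility}
Our main theorem requires nothing beyond Assumption \ref{A}.

\begin{theorem}\label{T:main}
For all $d\in\mathbb N$ and $L\geq1$ there is a deterministic $\mu\geq0$ such that \eqref{eq:reduced} has a unique solution and
$$
\frac1T\,\EE\int_0^T\rank\sigma^\mu(t,f^\mu_t)\,dt\leq CL^2d,
\qquad
\EE\int_0^T\|f_t-f^\mu_t\|^2dt\leq CL^2\,\cE_{d,L}.
$$
\end{theorem}

\begin{remark}[Scope]
The reduced model does not depend on $\Psi$, so one model matches all $(d,L)$-reductions. In particular, if the solution looks $d$-dimensional, then all but $O(d)$ drivers, on average, have little effect on it. The theorem reduces the Brownian part of the noise, and the state space of $f^\mu$ may remain infinite-dimensional. The constant contains a Gronwall factor $e^{4\Lambda T}$ and has not been optimized.
\end{remark}

In this generality the number of drivers can only be bounded on average.

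\begin{example}[The rank cannot be bounded uniformly in time]
Let $H=U=\mathbb R^J$, $T=1$, $\xi=\alpha=0$ and $h=2^{-J}$. Take
$$\cA=-\diag(2^j)_{j\leq J},\qquad \sigma(s)=h^{-1/2}\,\mathbf 1_{[0,h]}(s)\diag(2^{j/2})_{j\leq J}.$$
The $j$th coordinate of $f_t$ has variance at most $e^22^j\exp(-2^{j+1}t)$. Keeping the coordinates with $2^{-d/2}\leq2^jt<2^{d/2}$ shows that $\cE_{d,1}\leq2e^2J2^{-d/2}$. For $s\leq h$, all eigenvalues of $\sigma(s)^*\cG_{1-s}\sigma(s)$ exceed $1/(3h)$. By It\^o's isometry, every predictable volatility of rank at most $m$ therefore has error at least $(J-m)/3$. For any $m$ and large $J$, the ratio of the two errors is at least a constant times $2^{d/2}$.
\end{example}

\subsection{Additive Noise}
We call the noise \emph{additive} if $\sigma$ is a deterministic constant. In this case let $Q=\sigma\sigma^*$, and let $\kappa_1\geq\kappa_2\geq\dots$ be the eigenvalues of $\sigma^*\cG_T\sigma$. The nonzero ones are also the nonzero eigenvalues of $Q\cG_T$.

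Let $\Pi_m$ be the projection onto the span of the $m$ leading eigenvectors of $Q\cG_T$ (omitting those with eigenvalue zero) that is orthogonal for
\begin{equation}\label{eq:ip}
\langle\cG_Th,g\rangle=\int_0^T\langle\cS(u)h,\cS(u)g\rangle\,du.
\end{equation}
We write $f^{(m)}$ for the solution of \eqref{eq:mild} with $\Pi_m\sigma$ in place of $\sigma$. Its continuous noise consists of at most $m$ fixed Brownian motions.

\begin{theorem}\label{T:add}
Let the noise be additive and $m\geq512M^4L^2d$. Then
$$
\EE\int_0^T\|f_t-f^{(m)}_t\|^2dt\leq C\sum_{j>m}\kappa_j
\qquad\text{and}\qquad
\sum_{j>m}\kappa_j\leq CL^2\,\cE_{d,L}.
$$
\end{theorem}

For unitary groups, \eqref{eq:ip} is a multiple of the inner product of $H$, and $\Pi_m$ is the projection proposed in \cite[Section 4.1]{Sch}. In general the weighting is necessary.

\begin{example}[Unweighted principal components of the driver]
Let $H=\mathbb R^{m+1}$, $\xi=\alpha=0$, $\cA=-\diag(1,n,\dots,n)$ and $Q=\diag(1,2,\dots,2)$. Projecting the driver onto the $m$ leading eigenvectors of $Q$ removes the first coordinate, so the error is positive and independent of $n$. In contrast, $\varepsilon_1\leq mT/n\to0$ as $n\to\infty$.
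\end{example}

\subsection{Sharp Bounds for Contraction Semigroups}
When the semigroup is contractive and the competitor is FPCA, every $m\geq d$ is admissible.

\begin{theorem}\label{T:sharp}
Let $\cS$ be a contraction semigroup, $m\geq d$ and $\theta:=(m+1-d)/(m+1)$.
\begin{itemize}
\item[(i)] If the noise in \eqref{eq:mild} is additive, then
$$\EE\int_0^T\|f_t-f^{(m)}_t\|^2dt\leq C\theta^{-3}\varepsilon_d.$$
\item[(ii)] Let $\cS$ also be exponentially stable, and consider instead $f_t=\int_{-\infty}^t\cS(t-s)\,dX_s$. Here $X$ has square-integrable martingale increments, possibly with jumps, and $X_t-X_s$ has covariance $(t-s)Q$. Let $\lambda_j$ be the eigenvalues of the covariance of $f_t$. Define $\Pi_m$ with $T=\infty$ and put $f^{(m)}_t=\int_{-\infty}^t\cS(t-s)\Pi_m\,dX_s$. Then
\begin{equation}\label{eq:sharp}
\EE\|f_t-f^{(m)}_t\|^2\leq\frac{m+1}{m+1-d}\sum_{j>d}\lambda_j.
\end{equation}
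\end{itemize}
\end{theorem}

\begin{example}[Sharpness]
On $\mathbb R^n$ let $Ne_1=0$ and $Ne_k=e_{k-1}$ for $k>1$. Put
$$R=I-N,\qquad \cA=-\tfrac12(I+N)R^{-1},\qquad \sigma=R^{-1}\diag(k^{-1/2})_{k\leq n}.$$
All entries of $\cA+\cA^*$ equal $-1$ and the spectrum of $\cA$ is $\{-1/2\}$, so the semigroup is contractive and exponentially stable. The Lyapunov equations for $\cG_\infty$ and for the stationary covariance $\mathcal C$ become
$$\cG_\infty-N^*\cG_\infty N=R^*R,\qquad \mathcal C-N\mathcal CN^*=\diag(1/k).$$
Hence $\cG_\infty=R^*\diag(k)R$, $\sigma^*\cG_\infty\sigma=I$ and $\lambda_k=\sum_{j=k}^n1/j$. The best volatility of rank $m\leq n$ has error $n-m$, while FPCA has error $\sum_{j=d+1}^n(1-d/j)$.

For $n=d+1$ and $m=d$ we get equality in \eqref{eq:sharp}. Taking $n$ large shows that the factor in \eqref{eq:sharp} cannot be replaced by $1$ for any $m$.
\end{example}

\section{Applications}\label{S:appl}

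\subsection{Estimating the Drivers from One Path}
Let the noise be additive, $\alpha$ deterministic and $X^J$ a square-integrable compound Poisson process. From observations on the grid of width $\Delta_n=1/n$, form the adjusted increments $\tilde\Delta^n_if=f_{i\Delta_n}-\cS(\Delta_n)f_{(i-1)\Delta_n}$. For $w\in(0,1/2)$ and $h^{\otimes2}=\langle h,\cdot\rangle h$, set
$$\hat Q_n:=\frac1T\sum_{i\leq T/\Delta_n}(\tilde\Delta^n_if)^{\otimes2}\,\mathbf 1_{\{\|\tilde\Delta^n_if\|\leq\Delta_n^w\}}.$$
By \cite[Section 3.1]{Sch}, $\|\hat Q_n-Q\|_{\HS}\to0$ in probability. Define $\hat\Pi_m$ like $\Pi_m$, with $\hat Q_n$ in place of $Q$. This is a principal component analysis of the retained increments in the inner product \eqref{eq:ip}, and it does not use $\alpha$.

\begin{corollary}\label{C:est}
Let $f$ solve an independent copy of the equation. Let $\hat f^{(m)}$ solve that copy with $\hat\Pi_m\sigma$ in place of $\sigma$. For $m\geq512M^4L^2d$,
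$$\EE\Big[\int_0^T\|f_t-\hat f^{(m)}_t\|^2dt\ \Big|\ \hat Q_n\Big]\leq CL^2\,\cE_{d,L}+C\sqrt m\,\|\hat Q_n-Q\|_{\HS}.$$
For contraction semigroups the same holds for all $m\geq d$, with $\theta^{-3}\varepsilon_d$ in place of $L^2\cE_{d,L}$.
\end{corollary}

The benchmark $\cE_{d,L}$ allows the competitor to know the law of $f$. Our reduction uses only the semigroup and one path on a fixed interval.

\subsection{Limits of Nonlinear Compression}
The theorems also apply to some methods with discontinuous encoders, such as clustering and regime-wise FPCA. The embedding argument behind the next statement is the one used for finite nets in \cite{CDPW}.

\begin{corollary}\label{C:union}
Let $\mathcal M\subset H$ be a union of $N$ affine subspaces of dimension at most $d\geq0$. There is a $\mu\geq 0$ such that the solution of \eqref{eq:reduced}, with $L=2$ in \eqref{eq:delta}, has on average at most $C(1+d+\log N)$ Brownian drivers and
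$$\EE\int_0^T\|f_t-f^\mu_t\|^2dt\leq C\,\EE\int_0^T\dist(f_t,\mathcal M)^2dt.$$
\end{corollary}

The second inequality of Theorem \ref{T:add} can also be read as a lower bound for every stable autoencoder. For instance, let $\cA$ be the Dirichlet Laplacian on $(0,1)$, and let $Q$ have the same eigenvectors with eigenvalues $j^{-a}$, $a>1$. Then $\kappa_j\asymp j^{-a-2}$. For fixed $L$ and every Lipschitz reaction term, $\cE_{d,L}$ is therefore at least a constant times $d^{-a-1}$. This is the order that FPCA attains when $\xi=\alpha=0$.

\appendix

\section{Proofs of the Main Results}

The lemmas used here are proved in Appendix \ref{S:aux}. Write $\sigma_s=\sigma(s,f_s)$ and $\Gamma_s=\Gamma(s,f_s)$, and let $\gamma_j(s)$ be the eigenvalues of $\Gamma_s$. The central quantity is the effective dimension
$$\cN(\mu):=\EE\int_0^T\sum_j\min\{1,\gamma_j(s)/\mu\}\,ds,\qquad\mu>0.$$
It is finite, continuous and nonincreasing in $\mu$. It tends to $0$ as $\mu\to\infty$ and to $\EE\int_0^T\rank\sigma_s\,ds$ as $\mu\downarrow0$.

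\subsection{A Lower Bound for Reductions of the State}

\begin{proposition}\label{P:key}
For every $\mu>0$,
$$\frac3{16M^2}\sqrt{\cN(\mu)}\leq\sqrt{\cE_{d,L}/\mu}+L\sqrt{dT}.$$
\end{proposition}

\begin{proof}
Fix a $(d,L)$-reduction $\Psi$ with finite error $\cE$, and write $\cN=\cN(\mu)$. It suffices to prove the inequality with $\cE$ in place of $\cE_{d,L}$. By Section \ref{S:smooth} we may assume that $\alpha,\sigma,\varphi_t$ and $\psi_t$ are continuously differentiable in the state variable. The operator $A_t:=\Psi_t'(f_t)$ then has rank at most $d$ and norm at most $L$, so $\|A_t\|_{\HS}^2\leq dL^2$.

\emph{Step 1: the test integral.} By functional calculus, define $B_s:=\max\{\Gamma_s,\mu\}^{-1/2}$ and $b_s:=\sigma_sB_s$. Then $\|B_s\|_{\op}^2\leq1/\mu$ and
$$b_s^*\cG_{\delta_s}b_s=\min\{1,\Gamma_s/\mu\}\preceq I.$$
For $0\leq s\leq t\leq T$ set
\begin{equation}\label{eq:xC}
x_{s,t}:=\cS(t-s)b_s\mathbf 1_{\{t-s\leq\delta\}},\qquad
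Z_{s,t}:=\int_0^sx_{r,t}x_{r,t}^*\,dr,
\end{equation}
and $y_{s,t}:=(I+Z_{s,t})^{-1}x_{s,t}$. For fixed $t$ these processes are predictable in $s$. With $\iint$ denoting the integral over $0\leq s\leq t\leq T$,
\begin{equation}\label{eq:norms}
\EE\iint\|y_{s,t}\|_{\HS}^2\leq\EE\iint\|x_{s,t}\|_{\HS}^2=\cN.
\end{equation}
The map $s\mapsto Z_{s,t}$ is absolutely continuous in trace norm. Differentiating $\log\det(I+Z_{s,t})$ and $(I+Z_{s,t})^{-1}$ in $s$ gives two identities familiar from recursive least squares (cf.\ \cite{LW}):
\begin{align}
\int_0^t\langle x_{s,t},y_{s,t}\rangle_{\HS}\,ds&=\log\det(I+Z_{t,t}),\label{eq:id1}\\
\int_0^ty_{s,t}y_{s,t}^*\,ds&=I-(I+Z_{t,t})^{-1}\preceq I.\label{eq:id2}
\end{align}
Put $N_t:=\int_0^ty_{s,t}B_s\,dW_s$. By \eqref{eq:norms}, $\EE\int_0^T\|N_t\|^2dt\leq\cN/\mu$.

\emph{Step 2: integration by parts.} Let $\rho_{s,t}:=(D_sf_t)B_s\mathbf 1_{\{t-s\leq\delta\}}-x_{s,t}$, where $D$ is the Malliavin derivative. The Cauchy--Schwarz inequality, the duality \eqref{eq:duality} and the chain rule yield
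\begin{align*}
\sqrt{\cE\cN/\mu}
&\geq\EE\int_0^T\langle f_t-\Psi_t(f_t),N_t\rangle\,dt
=\EE\iint\big\langle(I-A_t)(D_sf_t)B_s,\,y_{s,t}\big\rangle_{\HS}\\
&=\EE\iint\langle x_{s,t},y_{s,t}\rangle_{\HS}
-\EE\iint\langle x_{s,t},A_t^*y_{s,t}\rangle_{\HS}
+\EE\iint\langle(I-A_t)\rho_{s,t},y_{s,t}\rangle_{\HS}\\
&=:(i)-(ii)+(iii).
\end{align*}

\emph{Step 3: the three terms.} By \eqref{eq:id1} and Lemma \ref{L:logdet}, applied pathwise,
$$(i)\geq\frac{\cN}{4M^2}.$$
By \eqref{eq:id2} we have $\int_0^t\|A_t^*y_{s,t}\|_{\HS}^2\,ds\leq\|A_t\|_{\HS}^2\leq dL^2$. Together with \eqref{eq:norms} this gives
$$|(ii)|\leq L\sqrt{dT\cN}.$$
Lemma \ref{L:pert} gives $\EE\iint\|\rho_{s,t}\|_{\HS}^2\leq4\Lambda\delta\,\cN$. By the choice of $\delta$,
$$|(iii)|\leq2(1+L)\sqrt{\Lambda\delta}\ \cN\leq\frac{\cN}{16M^2}.$$
The claim is trivial if $\cN=0$. Otherwise it follows on dividing by $\sqrt\cN$.
\end{proof}

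\subsection{Proof of Theorem \ref{T:main}}

\begin{proof}
If $\EE\int_0^T\rank\sigma_s\,ds\leq256M^4L^2dT$, take $\mu=0$, so that $f^\mu=f$. Otherwise we can choose $\mu>0$ to satisfy the first relation below, and Proposition \ref{P:key} then gives the second:
\begin{equation}\label{eq:mu}
\cN(\mu)=256M^4L^2dT,\qquad \mu\,\cN(\mu)\leq64M^4\,\cE_{d,L}.
\end{equation}
Lemma \ref{L:stab} gives existence and uniqueness of $f^\mu$. Its two bounds, combined with \eqref{eq:mu} and $T/\delta\leq CL^2$, are the assertions of the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{T:add}}

\begin{proof}
Let $\Pi$ be a bounded operator on $H$, and let $f'$ solve \eqref{eq:mild} with $\Pi\sigma$ in place of $\sigma$. It\^o's isometry and Gronwall's lemma give
\begin{equation}\label{eq:gronwall}
\EE\int_0^T\|f_t-f'_t\|^2dt\leq C\,\|\cG_T^{1/2}(I-\Pi)\sigma\|_{\HS}^2.
\end{equation}
We have $\cG_T^{1/2}\Pi_m=P_m\cG_T^{1/2}$, where $P_m$ is the orthogonal projection onto the corresponding leading eigenvectors of $\cG_T^{1/2}Q\cG_T^{1/2}$. For $\Pi=\Pi_m$ the squared norm in \eqref{eq:gronwall} thus equals $\sum_{j>m}\kappa_j$. This proves the first inequality, for every $m$.

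The second inequality is trivial if $\rank\sigma\leq m$. Otherwise choose $\mu$ as in \eqref{eq:mu}. The $\gamma_j(s)$ are deterministic, so there is an $s\leq T/2$ with
$$\sum_j\min\{1,\gamma_j(s)/\mu\}\leq2\cN(\mu)/T\leq m.$$
At most $m$ of the $\gamma_j(s)$ exceed $\mu$, and hence
$$\sum_{j>m}\gamma_j(s)\leq2\mu\,\cN(\mu)/T\leq C\,\cE_{d,L}.$$
Cutting $[0,T]$ into intervals of length at most $\tau$ shows that
\begin{equation}\label{eq:window}
\cG_T\preceq M^2\lceil T/\tau\rceil\,\cG_\tau,\qquad0<\tau\leq T.
\end{equation}
With $\tau=\delta_s\geq\delta/2$ we obtain $\kappa_j\leq CL^2\gamma_j(s)$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T:sharp}}

\begin{proof}
Let $P$ be the orthogonal projection onto the $d$ leading principal components of $f$, and let $P^\perp=I-P$. We use the notation $Y_t$ and $n_+$ of Lemma \ref{L:count}.

\emph{Part (i).} By Section \ref{S:smooth} we may take $\alpha$ continuously differentiable while keeping $P$ fixed. Let $\lambda=1-\theta/2$ and $\tau=\min\{T/2,\theta/(32\Lambda)\}$. Since $d=(1-\theta)(m+1)<\lambda^2(m+1)$, Lemma \ref{L:count} gives
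$$\int_0^\tau n_+(Y_t)\,dt<(1-\theta/2)\,\tau\,(m+1).$$
So there is a $t_0\in[\theta\tau/2,\tau]$ with $n_+(Y_{t_0})\leq m$.

Let $U_0$ be the nonpositive spectral subspace of $\sigma^*Y_{t_0}\sigma$. It has codimension at most $m$ in $U$. Denote the norm of $L^2(0,t_0;H)$ by $|\cdot|$. For $z\in U_0$, the definition of $Y_{t_0}$ gives
$$|P^\perp\cS(\cdot)\sigma z|\geq\sqrt{\theta/2}\ |\cS(\cdot)\sigma z|.$$
For almost every $s\leq T/2$, Lemma \ref{L:pert} with $B=z^{\otimes2}$ and Jensen's inequality give
$$\big|\EE[D_sf_{s+\cdot}]z-\cS(\cdot)\sigma z\big|\leq\sqrt{\theta/8}\ |\cS(\cdot)\sigma z|.$$
Therefore $|P^\perp\EE[D_sf_{s+\cdot}]z|^2\geq(\theta/8)\langle\sigma^*\cG_{t_0}\sigma z,z\rangle$ on $U_0$.

Applying \eqref{eq:duality} with the deterministic integrand $\eta_s=\EE[D_sg]$ shows that $\EE\|g\|^2\geq\int\|\EE[D_sg]\|_{\HS}^2ds$. We use this for $g=P^\perp(f_t-\EE f_t)$ and sum over an orthonormal basis $(z_i)$ of $U_0$. By \eqref{eq:window},
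$$\EE\int_0^T\|P^\perp(f_t-\EE f_t)\|^2dt
\geq\frac{T\theta}{16}\sum_i\langle\sigma^*\cG_{t_0}\sigma z_i,z_i\rangle
\geq\frac{T\theta}{16\lceil T/t_0\rceil}\sum_{j>m}\kappa_j.$$
After removing the smoothing, the left side is $\varepsilon_d$. Since $\lceil T/t_0\rceil\leq C\theta^{-2}$, the claim follows from \eqref{eq:gronwall}.

\emph{Part (ii).} Let $\sigma=Q^{1/2}$ and $d/(m+1)<\lambda<1$. As $Y_t\to Y_\infty$, we have $\liminf_{t\to\infty}n_+(Y_t)\geq n_+(Y_\infty)$. Letting $\tau\to\infty$ in Lemma \ref{L:count} gives $n_+(Y_\infty)\leq d/\lambda<m+1$. Hence there is a closed subspace of codimension at most $m$ on which
$$(1-\lambda)\langle\sigma^*\cG_\infty\sigma z,z\rangle\leq\int_0^\infty\|P^\perp\cS(u)\sigma z\|^2du.$$
Summing over an orthonormal basis of this subspace yields $(1-\lambda)\sum_{j>m}\kappa_j\leq\sum_{j>d}\lambda_j$. The left side of \eqref{eq:sharp} equals $\sum_{j>m}\kappa_j$. It remains to let $\lambda\downarrow d/(m+1)$.
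\end{proof}

\subsection{Proofs of Corollaries \ref{C:est} and \ref{C:union}}

\begin{proof}[Proof of Corollary \ref{C:est}]
Put $R=\cG_T^{1/2}Q\cG_T^{1/2}$ and $\hat R=\cG_T^{1/2}\hat Q_n\cG_T^{1/2}$. Let $P_m$ and $\hat P_m$ be their leading spectral projections, as in the proof of Theorem \ref{T:add}. By \eqref{eq:gronwall}, the conditional error is at most $C\tr((I-\hat P_m)R)$. Since $\tr(\hat P_m\hat R)\geq\tr(P_m\hat R)$,
$$\tr((I-\hat P_m)R)\leq\sum_{j>m}\kappa_j+\tr\big((P_m-\hat P_m)(R-\hat R)\big)
\leq\sum_{j>m}\kappa_j+\sqrt{2m}\,M^2T\|\hat Q_n-Q\|_{\HS}.$$
The two preceding proofs bound $\sum_{j>m}\kappa_j$ as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:union}]
The differences of points of $\mathcal M$ lie in at most $N^2$ linear subspaces of dimension at most $p=2d+1$. For $k\geq36p$, all singular values of a standard Gaussian $k\times p$ matrix lie in $[\frac23\sqrt k,\frac43\sqrt k]$ with probability at least $1-2e^{-k/72}$ \cite[Theorem II.13]{DS}. By a union bound there are $k\leq C(1+d+\log N)$ and $\varphi:\mathcal M\to\mathbb R^k$ with
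$$\tfrac12\|x-y\|\leq\|\varphi(x)-\varphi(y)\|\leq\|x-y\|,\qquad x,y\in\mathcal M.$$
Kirszbraun's theorem extends $\varphi$ to $H$ and its inverse to $\mathbb R^k$, preserving the Lipschitz constants. The resulting $(k,2)$-reduction $\Psi$ fixes $\mathcal M$ pointwise, so $\|x-\Psi(x)\|\leq3\dist(x,\mathcal M)$. Now apply Theorem \ref{T:main}.
\end{proof}

\section{Auxiliary Technical Results}\label{S:aux}

\subsection{Two Operator Inequalities}
The first lemma holds for every strongly continuous semigroup. It shows that normalized shocks cannot all accumulate in a few directions of the state space, however different their lifetimes are.

\begin{lemma}\label{L:logdet}
Let $b\in L^2([0,T];L_{\HS}(U,H))$ satisfy $b_s^*\cG_{\delta_s}b_s\preceq I$ for almost all $s$. Define $x_{s,t}$ and $Z_{s,t}$ by \eqref{eq:xC}. Then
$$\int_0^T\log\det(I+Z_{t,t})\,dt\geq\frac1{4M^2}\int_0^T\tr(b_s^*\cG_{\delta_s}b_s)\,ds.$$
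\end{lemma}

\begin{proof}
Let $Z'_{s,t}:=\int_s^tx_{r,t}x_{r,t}^*\,dr$. Differentiating in $s$ gives
\begin{equation}\label{eq:backward}
\log\det(I+Z_{t,t})=\int_0^t\|(I+Z'_{s,t})^{-1/2}x_{s,t}\|_{\HS}^2\,ds.
\end{equation}
Fix $s<t$ with $u:=t-s\leq\delta_s/2$. For $r\in[s,t]$ we have $\delta_r\geq\delta_s-u\geq u$. For almost all such $r$ and all $z\in U$, the semigroup property gives
$$\|\cS(u)x_{r,t}z\|^2=\|\cS(u+t-r)b_rz\|^2\leq\frac{M^2}u\int_0^u\|\cS(v)b_rz\|^2dv\leq\frac{M^2}u\|z\|^2.$$
Integrating over $r$ gives $\|\cS(u)Z'_{s,t}\cS(u)^*\|_{\op}\leq M^2$, and hence $\|\cS(u)(I+Z'_{s,t})^{1/2}\|_{\op}^2\leq2M^2$. It follows that
$$\|\cS(2u)b_s\|_{\HS}^2=\|\cS(u)x_{s,t}\|_{\HS}^2\leq2M^2\,\|(I+Z'_{s,t})^{-1/2}x_{s,t}\|_{\HS}^2.$$
Integrate \eqref{eq:backward} over $t$ and keep only the pairs with $t-s\leq\delta_s/2$. The claim follows because
$$\int_0^{\delta_s/2}\|\cS(2u)b_s\|_{\HS}^2\,du=\tfrac12\tr(b_s^*\cG_{\delta_s}b_s).\qedhere$$
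\end{proof}

For a bounded self-adjoint operator $Y$, let $n_+(Y)$ be the supremum of the dimensions of subspaces on which its quadratic form is positive definite. This number is lower semicontinuous under weak operator convergence.

\begin{lemma}\label{L:count}
Let $\cS$ be a contraction semigroup, $P$ an orthogonal projection of rank at most $d$, and $\lambda>0$. Put $Y_t:=\int_0^t\cS(u)^*(P-\lambda I)\cS(u)\,du$. Then for all $\tau>0$,
$$\frac1\tau\int_0^\tau n_+(Y_t)\,dt\leq\frac d\lambda.$$
\end{lemma}

\begin{proof}
Let $h=\tau/n$, and define $Y^h_0=0$ and
$$Y^h_k=h(P-\lambda I)+\cS(h)^*Y^h_{k-1}\cS(h).$$
Each $Y^h_k$ is bounded above by an operator of finite rank. Its spectral projection $E_k$ for $(0,\infty)$ therefore has finite rank $j_k=n_+(Y^h_k)$. Since $0\preceq\cS(h)E_k\cS(h)^*\preceq I$,
$$\tr(Y^h_k)_+=\tr(E_kY^h_k)\leq h(d-\lambda j_k)+\tr(Y^h_{k-1})_+.$$
Summing over $k\leq n$ gives $h\sum_{k\leq n}j_k\leq\tau d/\lambda$. The operators $Y^h_{\lceil t/h\rceil}$ are Riemann sums that converge weakly to $Y_t$ as $n\to\infty$. Fatou's lemma completes the proof.
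\end{proof}

\subsection{The Reduced Equation}
Let $c_\mu$ be the metric projection in $L_{\HS}(U,H)$ onto the closed convex set $\{\|\cdot\|_{\op}\leq\sqrt\mu\}$. It truncates singular values at $\sqrt\mu$, and $\mathrm{id}-c_\mu$ is singular value soft thresholding (cf.\ \cite{CCS}). As for any metric projection onto a closed convex set, both $c_\mu$ and $\mathrm{id}-c_\mu$ are $1$-Lipschitz.

Put $a(s,x):=\cG_{\delta_s}^{1/2}\sigma(s,x)$. This map is $MK\sqrt\delta$-Lipschitz in $x$, and $a^*a=\Gamma$. From \eqref{eq:sigmamu} we get
\begin{equation}\label{eq:clip}
\cG_{\delta_s}^{1/2}\sigma^\mu=a-c_\mu(a),\qquad
\mu\rank\sigma^\mu\leq\|c_\mu(a)\|_{\HS}^2,
\end{equation}
and
\begin{equation}\label{eq:clipN}
\mu\,\cN(\mu)=\EE\int_0^T\|c_\mu(a(s,f_s))\|_{\HS}^2\,ds.
\end{equation}

\begin{lemma}\label{L:stab}
For $\mu>0$, equation \eqref{eq:reduced} has a unique solution. It satisfies
$$\EE\int_0^T\|f_t-f^\mu_t\|^2dt\leq6M^2e^{4\Lambda T}\,\frac T\delta\,\mu\,\cN(\mu),\qquad
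\EE\int_0^T\rank\sigma^\mu(t,f^\mu_t)\,dt\leq C\,\cN(\mu).$$
\end{lemma}

\begin{proof}
Let $n=\lceil T/\delta\rceil\leq2T/\delta$ and $t_k=\min\{k\delta,T\}$. For square-integrable predictable $\beta$ and $\eta$,
\begin{align*}
\EE\int_{t_{k-1}}^{t_k}\Big\|\int_0^t\cS(t-s)\beta_s\,ds\Big\|^2dt&\leq M^2T\delta\ \EE\int_0^{t_k}\|\beta_s\|^2ds,\\
\EE\int_{t_{k-1}}^{t_k}\Big\|\int_0^t\cS(t-s)\eta_s\,dW_s\Big\|^2dt&\leq M^2\ \EE\int_0^{t_k}\|\cG_{\delta_s}^{1/2}\eta_s\|_{\HS}^2\,ds.
\end{align*}
The second bound holds because, for fixed $s$, the lags $t-s\geq0$ that occur form an interval of length at most $\delta_s$.

We have $\|\sigma^\mu\|_{\HS}\leq\|\sigma\|_{\HS}$, and $\cG_{\delta_s}^{1/2}\sigma^\mu(s,\cdot)$ is $MK\sqrt\delta$-Lipschitz by \eqref{eq:clip}. Given a solution up to $t_{k-1}$, the right side of \eqref{eq:reduced} thus maps the square-integrable predictable processes on $[t_{k-1},t_k]$ into themselves, with squared Lipschitz constant at most $\Lambda\delta<1$. Existence and uniqueness follow by induction on $k$.

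Next let $e_k:=\EE\int_0^{t_k}\|f_t-f^\mu_t\|^2dt$, and split
$$\sigma(s,f_s)-\sigma^\mu(s,f^\mu_s)=\big[\sigma(s,f_s)-\sigma^\mu(s,f_s)\big]+\big[\sigma^\mu(s,f_s)-\sigma^\mu(s,f^\mu_s)\big].$$
The two bounds above, together with \eqref{eq:clip} and \eqref{eq:clipN}, give
$$e_k-e_{k-1}\leq\Lambda\delta\,e_k+3M^2\mu\,\cN(\mu).$$
Since $\Lambda\delta\leq1/2$, we have $(1-\Lambda\delta)^{-n}\leq e^{4\Lambda T}$. Hence $e_n\leq3M^2ne^{4\Lambda T}\mu\,\cN(\mu)$, which proves the first bound. By \eqref{eq:clip}, \eqref{eq:clipN} and the Lipschitz property of $c_\mu\circ a$,
$$\mu\,\EE\int_0^T\rank\sigma^\mu(t,f^\mu_t)\,dt\leq2\mu\,\cN(\mu)+2M^2K^2\delta\,e_n\leq C\mu\,\cN(\mu).\qedhere$$
\end{proof}

\subsection{Smoothing and Malliavin Derivatives}\label{S:smooth}
Let $g$ be an $\ell$-Lipschitz map between separable Hilbert spaces. Let $P_n$ project onto the first $n$ vectors of an orthonormal basis of its domain, and let $\zeta_n$ be a standard Gaussian vector in the range of $P_n$. The map $g_n(x):=\EE\,g(P_nx+\zeta_n/n)$ is continuously differentiable and $\ell$-Lipschitz, and
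$$\|g_n(x)-g(x)\|\leq\ell\,(\|x-P_nx\|+n^{-1/2}).$$
Apply this to $\alpha,\sigma,\varphi_t$ and $\psi_t$. By Gronwall's lemma and dominated convergence, the corresponding solutions converge to $f$ in $L^2(\Omega\times[0,T];H)$. The reconstruction errors converge as well, and so does $\cN(\mu)$, by \eqref{eq:clipN}. It therefore suffices to prove Proposition \ref{P:key}, and the lower bound in the proof of Theorem \ref{T:sharp}(i), for continuously differentiable maps.

Conditionally on $\mathcal F_0$, the process $f-\xi$ solves an equation with deterministic Lipschitz coefficients of linear growth. When these are continuously differentiable, we may use the following facts from \cite[Section 3.3]{FT}. The variable $f_t$ belongs to the Malliavin space $\mathbb D^{1,2}(H)$. Its derivative $D_sf_t\in L_{\HS}(U,H)$ is square-integrable and vanishes for $s>t$. For almost all $s$, all $t\geq s$ and all $z\in U$,
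\begin{equation}\label{eq:D}
\begin{split}
D_sf_t\,z=\cS(t-s)\sigma_sz&+\int_s^t\cS(t-r)\,\alpha'(r,f_r)[D_sf_r\,z]\,dr\\
&+\int_s^t\cS(t-r)\,\sigma'(r,f_r)[D_sf_r\,z]\,dW_r.
\end{split}
\end{equation}
The chain rule $D_s\Psi(f_t)=\Psi'(f_t)D_sf_t$ holds for continuously differentiable $\Psi$ with bounded derivative. For $g\in\mathbb D^{1,2}(H)$ and square-integrable predictable $\eta$,
\begin{equation}\label{eq:duality}
\EE\Big\langle g,\int_0^T\eta_s\,dW_s\Big\rangle=\EE\int_0^T\langle D_sg,\eta_s\rangle_{\HS}\,ds.
\end{equation}
By \eqref{eq:D} and Gronwall's lemma, $\EE\|D_sf_t\|_{\HS}^2\leq C\,\EE\|\sigma_s\|_{\HS}^2$. The conditional identities can therefore be integrated over $\mathcal F_0$.

\begin{lemma}\label{L:pert}
Let $\alpha$ and $\sigma$ be continuously differentiable in the state variable, and let $\Lambda\tau\leq1/4$. For almost all $s$ and every bounded $\mathcal F_s$-measurable operator $B$ on $U$, with $s'=\min\{s+\tau,T\}$,
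$$\EE\int_s^{s'}\big\|\big(D_sf_t-\cS(t-s)\sigma_s\big)B\big\|_{\HS}^2\,dt\leq4\Lambda\tau\ \EE\int_s^{s'}\|\cS(t-s)\sigma_sB\|_{\HS}^2\,dt.$$
\end{lemma}

\begin{proof}
Denote the two expectations by $p^2$ and $q^2$. Both are finite for almost all $s$. As $B$ is $\mathcal F_s$-measurable, \eqref{eq:D} also holds with $Bz$ in place of $z$. Summing over an orthonormal basis of $U$ and using It\^o's isometry gives, for $t\in[s,s']$,
$$\EE\big\|\big(D_sf_t-\cS(t-s)\sigma_s\big)B\big\|_{\HS}^2\leq2M^2K^2(T+1)\ \EE\int_s^{s'}\|(D_sf_r)B\|_{\HS}^2\,dr\leq\Lambda(p+q)^2.$$
Integration over $t$ yields $p\leq\sqrt{\Lambda\tau}\,(p+q)$. Since $\sqrt{\Lambda\tau}\leq1/2$, this gives $p\leq2\sqrt{\Lambda\tau}\,q$.
\end{proof}

\end{document}
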